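# The Split Rank of Hyperstar Inequalities for Binary Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A hyperstar in a conflict hypergraph records that at most $t$ of its $s$ blades can be active when its hub is active, and Hooker and Easton derived a valid inequality from it. For $t\ge1$ and $s\ge t+2$, obtaining this inequality from the edge inequalities of the hyperstar is shown to take $\Theta(t\ln(s/t))$ rounds of split cuts. If the inequalities of all subhyperstars with at most $\sigma$ blades are given, where $t<\sigma\le s$, then the split rank and the Chvátal rank both equal $\ln(s/\sigma)/\ln(1+1/t)$ up to an additive $O(t)$. The rank of the strengthened hyperstar inequality, relative to the edges that certify it, is found within a constant factor under the coefficient condition of Hooker and Easton's facet theorem. In contrast, the hyperstar inequalities tested on the project allocation problem have split rank at most two relative to its linear relaxation.

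**Keywords**—Hyperstars, Conflict hypergraphs, Split rank, Chvátal rank, Integer programming

## 1. INTRODUCTION

Let $P=\{x\in\{0,1\}^n:Ax\le b\}$ be the feasible set of a binary integer program, and let $K\subseteq[0,1]^n$ be a compact convex relaxation of $P$. A *split* is a pair $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$. A point $x$ *obeys* it if $\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$. Let $K^{\pi,\pi_0}$ be the convex hull of the points of $K$ that obey the split. The intersection of these sets over all splits is the split closure $K^{(1)}$ (Cook et al. (1990)). Applying this operation $r$ times gives $K^{(r)}$.

The *split rank* of an inequality relative to $K$ is the least $r$ for which it is valid on $K^{(r)}$. The *Chvátal rank* is defined in the same way, but each round adds only those inequalities $\pi x\le\pi_0$ for which $\pi x<\pi_0+1$ holds throughout the current relaxation. The split rank is at most the Chvátal rank. For rational polytopes, one round of split cuts includes all Gomory mixed-integer and mixed-integer rounding cuts (Nemhauser and Wolsey (1990)).

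Hooker and Easton (2007) introduced hyperstar inequalities, which extend the $(1,k)$-configurations of Padberg (1980). They asked how these inequalities can be found efficiently in general programs and how useful they are. A natural way to extend their method is to list only conflict edges or small hyperstars, and let general-purpose cuts produce the large ones. This paper determines how many rounds that approach needs.

Several researchers have studied related ranks. Chvátal (1973) and Hartmann (1988) treated the Chvátal rank of clique inequalities. Chvátal et al. (1989) bounded Chvátal ranks by showing that a geometrically shrinking constant vector survives every round. Their method already handles the Chvátal rank of a basic hyperstar inequality, so the main contribution here is the lower bound for arbitrary splits.

For splits, Bodur et al. (2019) proved that one round improves the bound of a packing problem by a factor of at most two. For a hyperstar with $s$ blades, at most $t$ of which can be active with the hub, this gives rank at least $\log_2(s/(t+1))$ relative to the edges. The parity argument of Cornuéjols and Li (2002) gives rank at least $t$ when $s\ge2t+1$. In that range, these methods yield a lower bound of order $t+\ln(s/t)$. We prove that the correct order is the product $t\ln(s/t)$. Moreover, the ratio of the split rank to the Chvátal rank tends to one as $s/t\to\infty$, uniformly in $t\ge1$.

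Section 2 defines the relaxations. Section 3 proves the rank bounds for both the basic and the strengthened hyperstar inequalities. Section 4 treats the project allocation problem, and Section 5 lists some open questions.

## 2. HYPERSTARS AND THEIR RELAXATIONS

The conflict hypergraph $H_k$ has vertices $i$ and $\bar i$ for each variable. Vertex $i$ is *active* when $x_i=1$, and $\bar i$ is active when $x_i=0$. An edge is a set of $k$ vertices, on distinct variables, that are never all active in a point of $P$. Its *edge inequality* states that the number of inactive vertices in it is at least one. An edge is *minimal* if deleting any one vertex leaves a set that is not an edge of $H_{k-1}$.

A hyperstar $S_{m,l,k}$ has a hub $L$ of $l$ vertices and a set $B$ of $m-l$ blades. Its edges are all $k$-subsets of $L\cup B$ that contain $L$. As in the face results of Hooker and Easton, we assume $m\ge k>l+1$. Put
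$$s=m-l,\qquad t=k-l-1\ge1,\qquad d=s-t=m-k+1.$$

Any two vertices of the hyperstar share an edge, so they correspond to distinct variables. Complementing variables changes neither rank, so we may take all these vertices to be nonbarred. Write $\bar x=\mathbf 1-x$ and $x(T)=\sum_{j\in T}x_j$. The hyperstar inequality (Hooker and Easton (2007), Lemma 3.1) is
$$\bar x(B)+d\,\bar x(L)\ge d.\tag{1}$$
Each $B'\subseteq B$ with $d'=|B'|-t\ge1$ gives a subhyperstar, whose inequality is
$$\bar x(B')+d'\,\bar x(L)\ge d'.\tag{2}$$

For an integer $\sigma$ with $t+1\le\sigma\le s$, let $R_\sigma$ be the set of points of $[0,1]^n$ that satisfy (2) whenever $t<|B'|\le\sigma$. Thus $R_{t+1}$ is defined by the edge inequalities of the hyperstar. Define
$$\Lambda=\frac{\ln(s/\sigma)}{\ln(1+1/t)}.$$

**Example 2.1:** The running example of Hooker and Easton is an $S_{7,2,4}$ with inequality
$$4x_1-4x_2+x_3+x_4-x_5-x_6+x_7\le3.$$
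Complementing $x_2$, $x_5$ and $x_6$ turns this into (1) with $s=5$, $t=1$ and $d=4$. The relaxation $R_2$ has ten edge inequalities.

Lower bounds are obtained by fixing variables. A split remains a split when some variables are fixed at a binary vector $w$. Hence $\{w\}\times K_1\subseteq K$ implies $\{w\}\times K_1^{(r)}\subseteq K^{(r)}$. Fix the hub variables at 1 and the variables outside the hyperstar at 0. Then $R_\sigma$ becomes
$$Q=\{x\in[0,1]^B:x(T)\le t\text{ for all }T\subseteq B\text{ with }|T|=\sigma\},$$
and (1) becomes $x(B)\le t$. It therefore suffices to bound the rank of $x(B)\le t$ relative to $Q$ from below. The polytope
$$Q_I=\{x\in[0,1]^B:x(B)\le t\}$$
is the convex hull of the integer points of $Q$, so no split cut removes any part of it.

Call $K$ *down-closed* if $0\le x\le y\in K$ implies $x\in K$. Bodur et al. (2019) showed that split closures preserve packing sets. We need the following form of that fact.

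**Lemma 2.2.** Let $K$ be down-closed and let $x\ge0$. Suppose that for every split there is a point $z\in K^{\pi,\pi_0}$ with $z\ge x$. Then $x\in K^{(1)}$. In particular, every $Q^{(r)}$ is down-closed.

**Proof.** Let $\alpha y\le\beta$ be valid on $K^{\pi,\pi_0}$. For any vector $v$, let $v'$ result from setting $v_j=0$ whenever $\alpha_j<0$. If $y\in K$ obeys $(\pi',\pi_0)$, then $y'\in K$ obeys $(\pi,\pi_0)$, and so $\alpha'y=\alpha y'\le\beta$. Now choose $z\ge x$ in $K^{\pi',\pi_0}$. Then $\alpha x\le\alpha'x\le\alpha'z\le\beta$. ∎

## 3. THE RANK OF HYPERSTAR INEQUALITIES

The upper bound comes from the usual averaging argument for cliques.

**Lemma 3.1.** Relative to $R_\sigma$, every inequality (2), including (1), has Chvátal rank at most $\min\{s-\sigma,\ \lceil\Lambda\rceil+t\}$.

**Proof.** Let $D_0=\sigma-t$ and $D_{r+1}=\lceil(1+1/t)D_r\rceil$. We claim that (2) holds after $r$ rounds whenever $d'\le D_r$. This is true for $r=0$.

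Suppose that $D_r<d'\le D_{r+1}$. Averaging over the subsets of $B'$ of size $t+D_r$ shows that, after $r$ rounds,
$$\bar x(B')+\beta\,\bar x(L)\ge\beta,\qquad\text{where }\beta=\frac{D_r(t+d')}{t+D_r}.$$
Here $\beta\le d'$. Also $\beta>d'-1$, because $d'-1<(1+1/t)D_r$. Thus the left side of (2) exceeds $d'-1$, and one more round gives (2).

Finally, $D_r\ge D_0+r$. Hence $D_{s-\sigma}\ge d$ and $D_t\ge\sigma$. The latter gives $D_{t+\lceil\Lambda\rceil}\ge s\ge d$. ∎

When $s$ is close to $t$, the parity argument of Cornuéjols and Li (2002) gives a matching bound.

**Lemma 3.2.** If $\sigma=t+1$, then $x(B)\le t$ has split rank at least $\min\{s-t-1,\ t\}$ relative to $Q$.

**Proof.** By fixing variables at 0, we may assume $s\le2t+1$. We may also assume $d\ge2$. We claim that every $x\in\{0,\frac12,1\}^B$ with at least $d+1+r$ coordinates equal to $\frac12$ lies in $Q^{(r)}$.

A set of $t+1$ blades omits only $d-1$ coordinates, so it contains two halves. This proves the claim for $r=0$. Let $r\ge1$, so that $x\in Q^{(r-1)}$ by induction. If $x$ does not obey a split, then $\pi x=\pi_0+\frac12$, and some $j$ has $x_j=\frac12$ and $\pi_j$ odd. Changing $x_j$ to 0 or to 1 gives two points of $Q^{(r-1)}$ on which $\pi$ takes integer values. Their midpoint is $x$, which proves the claim.

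Since $2d-1\le s$, there is a point with $2d-1$ halves and all other coordinates equal to 1. It lies in $Q^{(d-2)}$ and has $x(B)=t+\frac12$. ∎

The next lemma handles points with small coordinates. For $t=1$, it gives the factor two of Bodur et al. (2019).

**Lemma 3.3.** If $x\in Q^{(r)}$ and $x_j\le1/t$ for all $j$, then $\frac{t}{t+1}x\in Q^{(r+1)}$.

**Proof.** Fix a split. Replacing it with $(-\pi,-\pi_0-1)$ if necessary, assume $\pi_0\ge0$. If $x$ obeys it, let $v=0$. Otherwise, lower the coordinates with $\pi_j>0$ continuously toward zero, and stop at a point $x-v$ with $\pi(x-v)=\pi_0$.

In both cases $0\le v\le x$ and $v(B)\le\pi v<1$. Thus $x-v$ is a point of $Q^{(r)}$ that obeys the split, and $tv\in Q_I$. The result follows from
$$\frac{t}{t+1}x=\frac{t}{t+1}(x-v)+\frac1{t+1}(tv).\qquad∎$$

Starting from the point $\min\{t/\sigma,1/t\}\mathbf 1$, this lemma shows that the split rank is at least
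$$\frac{\ln\left(s/\max\{\sigma,t^2\}\right)}{\ln(1+1/t)}.$$
In Example 2.1 this bound exceeds one, and $D_2=4$. Both ranks there are therefore exactly two.

The bound says nothing when $s\le t^2$. To handle larger coordinates, we measure how far a point rises above the level $e^{-h}$. Write $u^+=\max\{u,0\}$, and for $h>0$ define
$$\phi_h(u)=u\,(h+\ln u)^+,\qquad \phi_h(0)=0,\qquad \Phi_h(x)=\sum_{j\in B}\phi_h(x_j).$$
The function $\phi_h$ is convex and nondecreasing on $[0,1]$. Its slope is 0 below $e^{-h}$ and $1+h+\ln u\le1+h$ above $e^{-h}$.

The next lemma shows that a split raises $\Phi_h$ by at most one on average, however large its coefficients are.

**Lemma 3.4.** Suppose that $x\in[0,1]^B$ does not obey $(\pi,\pi_0)$. Then $x$ is a convex combination $\lambda_1y^1+\lambda_2y^2$ of points of $[0,1]^B$ that obey the split and satisfy

i) $y^1_j=y^2_j=x_j$ whenever $\pi_j=0$,

ii) $\|y^1-y^2\|_1\le1$, and

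iii) $\lambda_1\Phi_h(y^1)+\lambda_2\Phi_h(y^2)\le\Phi_h(x)+1$ for every $h>0$.

**Proof.** Let $\xi$ be a random binary vector with independent coordinates and mean $x$. Let $Z=1$ if $\pi\xi\ge\pi_0+1$, and let $Z=0$ if $\pi\xi\le\pi_0$. Both values have positive probability. Put $u^a=\mathbb E[\xi\mid Z=a]$. The segment from $u^0$ to $u^1$ contains $x$. Let $y^1$ and $y^2$ be its points with $\pi y^1=\pi_0$ and $\pi y^2=\pi_0+1$.

The difference $u^1_j-u^0_j$ is a positive multiple of the covariance of $\xi_j$ and $Z$. By independence, this covariance is nonnegative if $\pi_j\ge0$ and nonpositive if $\pi_j\le0$. This proves i). Since $\pi$ is integral, it also gives $\|y^2-y^1\|_1\le\pi(y^2-y^1)=1$, which is ii).

Let $\eta(u)=-u\ln u-(1-u)\ln(1-u)$ and $N(y)=\sum_j\eta(y_j)$. The entropy of $\xi$ is $N(x)$, and conditioning on $Z$ lowers it by at most $\ln2$. Subadditivity of entropy gives $\mathbb E\,N(u^Z)\ge N(x)-\ln2$. The concave function $N$ lies above its chord from $u^0$ to $u^1$, so
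$$\lambda_1N(y^1)+\lambda_2N(y^2)\ge N(x)-\ln2.$$

Next let $W(y)=\sum_j(y_j-e^{-h})^+$. Then
$$\lambda_1W(y^1)+\lambda_2W(y^2)-W(x)\le\sum_{i,j}\lambda_i(y^i_j-x_j)^+=\lambda_1\lambda_2\|y^1-y^2\|_1\le\tfrac14.$$

The function $\phi_h(u)-(u-e^{-h})^++\eta(u)$ is continuously differentiable on $(0,1)$. Away from $e^{-h}$, its second derivative is at most $\frac1u-\frac1{u(1-u)}<0$. Hence $\Phi_h-W+N$ is concave. The average increase of $\Phi_h$ is therefore at most $\frac14+\ln2<1$. ∎

An average bound is not enough, because both points must survive the earlier rounds. The following proof equalizes the two increases by rescaling coordinates that do not appear in the split.

**Lemma 3.5.** There is an absolute constant $t_0$ with the following property. If $t\ge t_0$, $r\ge0$ is an integer, and
$$h^*=2+\ln(\sigma/t)+r/t\le\ln t,$$
then $e^{-h^*}\mathbf 1\in Q^{(r)}$.

**Proof.** Put $\delta=t^{-1/4}$ and $\gamma=6/\delta^3$, and take $t_0$ large enough that $\delta\le\frac14$. For each integer $r\ge0$, define
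$$G_r(h)=(t-\gamma)h+\gamma h\ln(h/t^2)-t-t\ln(\sigma/t)-r(1+3\delta h).$$
Then $G_r''(h)=\gamma/h$, so $G_r$ is convex. For $0<h\le t^2$,
$$G_r'(h)\le t\qquad\text{and}\qquad G_r(h)<t(h-1)-t\ln(\sigma/t).\tag{3}$$

Call $x\in[0,1]^B$ *$r$-safe* if $\Phi_h(x)\le G_r(h)$ for some $h\in(0,t^2-r]$. Such an $h$ is a *witness*. By (3), every witness exceeds 1. We prove by induction that every $r$-safe point lies in $Q^{(r)}$.

For $r=0$, suppose that $x(T)>t$ with $|T|=\sigma$. Convexity and monotonicity of $\phi_h$ give
$$\Phi_h(x)\ge\sigma\phi_h(t/\sigma)\ge th-t\ln(\sigma/t)>G_0(h)$$
for all $h\in(0,t^2]$. So $x$ is not 0-safe.

Now let $x$ be $r$-safe with $r\ge1$. Let $h$ be its smallest witness, which exists by continuity. Put
$$U=\{j:x_j>e^{-(1-\delta)h}\},\qquad M=x(U).$$
Since $(1-\delta)h$ is not a witness and $G_r''\ge\gamma/h$ on $(0,h]$,
$$\delta hM\le\Phi_h(x)-\Phi_{(1-\delta)h}(x)<G_r(h)-G_r((1-\delta)h)\le\delta h\left(G_r'(h)-\frac{\gamma\delta}{2}\right).$$
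Therefore
$$M+3/\delta^2\le G_r'(h)\le t.\tag{4}$$

Fix a split. By Lemma 2.2, it suffices to find points of $Q^{(r-1)}$ that obey it and have a convex combination at least $x$. The point $x$ is itself $(r-1)$-safe, so assume that it does not obey the split. Partition $B\setminus U$ into
$$J=\{j\notin U:\pi_j\ne0\},\qquad F=\{j\notin U:\pi_j=0\}.$$
There are two cases.

**Case 1.** Let $x(J)\ge2/\delta$. Choose $J'\subseteq J$ on which $\pi$ has one sign and $x(J')\ge1/\delta$. Obtain $z$ from $x$ by multiplying the coordinates in $J'$ by $1+1/x(J')$.

This factor is at most $1+\delta\le e^{\delta h}$, so the changed coordinates are at most $e^{-(1-2\delta)h}\le1$. Their total increase is exactly one. Hence $|\pi z-\pi x|\ge1$, and $z$ obeys the split. The slope of $\phi_h$ is at most $1+2\delta h$ on the range involved, so
$$\Phi_h(z)\le\Phi_h(x)+1+2\delta h\le G_{r-1}(h).$$
Thus $z\ge x$ and $z$ is $(r-1)$-safe, as required.

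**Case 2.** Let $x(J)<2/\delta$. Take $y^i$ and $\lambda_i$ from Lemma 3.4, and put
$$\Delta_i=\Phi_h(y^i)-\Phi_h(x),\qquad \Delta=\lambda_1\Delta_1+\lambda_2\Delta_2\le1.$$
Part ii) of that lemma gives $\|y^i-x\|_1\le1$ and $|\Delta_i-\Delta|\le1+h\le2h$. Define
$$\Gamma=G_r'(h)-M+\sum_{j\in F}\phi_h(x_j),\qquad \varepsilon_i=\frac{\Delta_i-\Delta}{\Gamma}.$$
By (4), $\Gamma\ge3/\delta^2$. Consequently,
$$\lambda_1\varepsilon_1+\lambda_2\varepsilon_2=0,\qquad|\varepsilon_i|\le\tfrac23\delta^2h\le\tfrac12\delta h.\tag{5}$$

Let $z^i$ agree with $y^i$ on $U\cup J$, and let $z^i_j=(1-\varepsilon_i)^+x_j$ for $j\in F$. The coordinates in $F$ are at most $e^{\delta h/2}e^{-(1-\delta)h}\le1$. Each $z^i$ obeys the split, because $\pi$ vanishes on $F$. By (5), $\lambda_1z^1+\lambda_2z^2\ge x$. It remains to show that $z^i\in Q^{(r-1)}$.

Fix $i$, and write $y$, $z$, $\varepsilon$ for $y^i$, $z^i$, $\varepsilon_i$. By (4),
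$$y(U\cup J)\le M+2/\delta+1\le M+3/\delta\le t.\tag{6}$$
If $\varepsilon\ge1$, then $z$ vanishes on $F$, and so $z\in Q_I\subseteq Q^{(r-1)}$.

Suppose that $\varepsilon<1$, and put $h'=h+\varepsilon$. Then $(1-\delta/2)h\le h'\le t^2-(r-1)$. We claim that
$$\sum_{j\in U\cup J}\big(\phi_{h'}(y_j)-\phi_h(y_j)\big)\le\varepsilon M+\frac{3|\varepsilon|}{\delta}.\tag{7}$$
If $\varepsilon\ge0$, each term is at most $\varepsilon y_j$, and (7) follows from (6).

If $\varepsilon<0$, each term is nonpositive, and it equals $\varepsilon y_j$ when $y_j\ge e^{-h'}$. An index $j\in U$ with $y_j<e^{-h'}$ satisfies $x_j\ge e^{\delta h/2}y_j\ge(1+\delta/2)y_j$, so $y_j\le(2/\delta)(x_j-y_j)$. These indices contribute at most $2/\delta$ to $y(U)$. Since $y(U)\ge M-1$, the other indices of $U$ contribute at least $M-3/\delta$. This proves (7).

For $j\in F$, the inequality $\varepsilon+\ln(1-\varepsilon)\le0$ gives
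$$\phi_{h'}(z_j)\le(1-\varepsilon)\phi_h(x_j).$$
Convexity gives $G_r(h')\ge G_r(h)+\varepsilon G_r'(h)$. Combine these two facts with (7), using $y_j=x_j$ on $F$ and $\Phi_h(x)\le G_r(h)$. The result is
$$\begin{aligned}\Phi_{h'}(z)-G_r(h')&\le\Delta_i-\varepsilon\Gamma+3|\varepsilon|/\delta\\&=\Delta+3|\varepsilon|/\delta\\&\le1+2\delta h\\&\le1+3\delta h'.\end{aligned}$$
Thus $z$ is $(r-1)$-safe with witness $h'$, which completes the induction.

Finally, let $r$ and $h^*$ be as in the statement. Then $2\le h^*\le\ln t$ and $r\le t\ln t$. For sufficiently large $t_0$, we have $h^*\le t^2-r$ and
$$G_r(h^*)\ge t-6t^{3/4}(1+2\ln t)\ln t-3t^{3/4}\ln^2t\ge0.$$
Since $\Phi_{h^*}(e^{-h^*}\mathbf 1)=0$, the point $e^{-h^*}\mathbf 1$ is $r$-safe. ∎

Lemmas 3.3 and 3.5 cover complementary ranges, and together they apply to all parameters.

**Theorem 3.6.** There is an absolute constant $c>0$ such that, for all integers $t\ge1$, $t+1\le\sigma\le s$ and $r\ge0$,
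$$\mu_r\mathbf 1\in Q^{(r)},\qquad\text{where }\mu_r=c\,\frac t\sigma\left(\frac t{t+1}\right)^r.$$

**Proof.** Let $c=\min\{e^{-4},1/t_0\}$ and use induction on $r$. The case $r=0$ is immediate. If $\mu_{r-1}\le1/t$, apply Lemma 3.3.

Otherwise $t>1/c\ge t_0$ and $\mu_r>1/(2t)$. Since $\mu_r\le e^{-r/(t+1)}$, we have $r/(t+1)\le\ln(2t)\le t$. Hence $r/(t+1)\ge r/t-1$. With $h^*$ as in Lemma 3.5,
$$\frac1{2t}<\mu_r\le e^{-4}\,\frac t\sigma\,e^{1-r/t}=e^{-1-h^*}.$$
Thus $h^*\le\ln t$, and Lemma 3.5 gives $e^{-h^*}\mathbf 1\in Q^{(r)}$. Since $Q^{(r)}$ is down-closed, it contains $\mu_r\mathbf 1$. ∎

The main result now follows.

**Theorem 3.7.** There is an absolute constant $C$ such that the following statements hold for every hyperstar with $t\ge1$.

1. For $t+1\le\sigma\le s$, the ranks of (1) relative to $R_\sigma$ satisfy
$$\Lambda-Ct\ \le\ \text{split rank}\ \le\ \text{Chvátal rank}\ \le\ \lceil\Lambda\rceil+t.$$
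2. Relative to the edge relaxation $R_{t+1}$, both ranks equal $m-k$ if $s\le2t+1$. For all $s\ge t+2$, both are $\Theta(t\ln(s/t))$ with absolute implied constants.

**Proof.** If the split rank is $r$, then Theorem 3.6 gives $s\mu_r\le t$. Therefore
$$r\ge\Lambda-\frac{\ln(1/c)}{\ln(1+1/t)}\ge\Lambda-2t\ln(1/c).$$
Together with Lemma 3.1, this proves the first statement.

Now let $\sigma=t+1$. If $s\le2t+1$, Lemmas 3.1 and 3.2 show that both ranks equal $d-1=m-k$. For $2\le d\le t+1$, this is within constant factors of $t\ln(1+d/t)=t\ln(s/t)$.

If $s>2t+1$, the split rank is at least $t$ and at least $\Lambda-Ct$. So it is at least $(\Lambda+t)/(C+2)$. In this range $\Lambda+t=\Theta(t\ln(s/t))$, and the upper bound has the same order. ∎

Since $\Lambda\ge t\ln(s/\sigma)$, both ranks are $(1+o(1))\Lambda$ as $s/\sigma\to\infty$, uniformly in $t$. For the edge relaxation, with $t\to\infty$ and $s/t\to\infty$, both ranks are
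$$(1+o(1))\ln\binom{s}{t+1}=(1+o(1))\ln|E(S_{m,l,k})|.$$

In a multiple knapsack problem, the rest of the conflict hypergraph cannot lower these bounds when the edges of the hyperstar are minimal.

**Corollary 3.8.** Let $A\ge0$, and consider a hyperstar with $t\ge1$ whose vertices are nonbarred and whose edges are all minimal. Then the conclusions of Theorem 3.7 for $\sigma=t+1$ hold relative to the relaxation defined by all conflict edges of all sizes.

**Proof.** This relaxation is contained in $R_{t+1}$, so the upper bounds remain valid. For the lower bounds, fix the hub at 1 and the variables outside the hyperstar at 0. We show that every point of $Q$ then satisfies every edge inequality.

This is clear for an edge with a vertex that has been fixed inactive. In any other edge, the nonbarred vertices form a subset of $L\cup B$ whose indicator vector is infeasible. By minimality and $A\ge0$, every subset of $L\cup B$ with at most $t$ blades is feasible. So the edge contains $t+1$ blades, and its inequality holds on $Q$. ∎

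Hooker and Easton also strengthen the hub coefficients. For $i\in L$, let $k_i$ be the least edge size in $\{k,\dots,m-1\}$ for which $L\setminus\{i\}$ and $B$ form a hyperstar $S^i$, where an empty hub is allowed. If there is no such size, let $k_i=m$. Their facet theorem assumes that
$$k_i\ge\lceil s/2\rceil+k-1\quad\text{for all }i\in L.\tag{8}$$
Put $\alpha_i=k_i-k+1$. Under (8), we have $s/2\le\alpha_i\le d$, and the inequality of their Lemma 3.3 is
$$\bar x(B)+\sum_{i\in L}\alpha_i\bar x_i\ge d.\tag{9}$$

**Theorem 3.9.** Let $t\ge1$ and $s\ge t+2$, assume (8), and put $q=m-\min_{i\in L}k_i$. Relative to the edge inequalities of $S_{m,l,k}$ and of the hyperstars $S^i$, both ranks of (9) are
$$\Theta\big(t\ln(s/t)+q\big).$$

**Proof.** Each edge of $S^i$ contains $t+\alpha_i+1$ blades. When the whole hub is fixed at 1, these edges are redundant and (9) becomes $x(B)\le t$. The lower bound for $Q$ proved above gives split rank $\Omega(t\ln(s/t))$.

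If $q\ge1$, choose $i$ with $k_i=m-q$. Fix $x_i=0$ and fix the other hub variables at 1. Only the edges of $S^i$ remain, and (9) becomes $x(B)\le t+\alpha_i=s-q$. Since $s-q\ge s/2$, Lemma 3.2 with $s-q$ in place of $t$ gives rank at least $q-1$. As $t\ln(s/t)\ge1$, these two bounds prove the lower estimate.

For the upper estimate, let $B'\subseteq B$ have $d'=|B'|-t\in\{d-q,\dots,d\}$, and consider
$$\bar x(B')+\sum_{i\in L}\min\{\alpha_i,d'\}\,\bar x_i\ge d'.\tag{10}$$
For $d'=d-q$, this is (2), which takes $O(t\ln(s/t))$ Chvátal rounds by Lemma 3.1. For $d'=d$, it is (9). Suppose that all inequalities (10) with parameter $d'-1\ge d-q$ hold after $r\ge1$ rounds. It suffices to derive those with parameter $d'$ in one more round.

Let $L_1=\{i\in L:\alpha_i<d'\}$, which is nonempty, and let $L_0=L\setminus L_1$. For $i\in L_1$, an edge of $S^i$ gives $\bar x(B')+\bar x(L\setminus\{i\})\ge1$. Averaging over $L_1$ yields
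$$\bar x(B')+\bar x(L_0)+(1-1/|L_1|)\,\bar x(L_1)\ge1.$$
Thus $2\bar x(B')+2\bar x(L_0)+\bar x(L_1)>1$ on the initial relaxation. After one round,
$$2\bar x(B')+2\bar x(L_0)+\bar x(L_1)\ge2.\tag{11}$$

Let $f$ be the left side of (10) at a point that survives $r$ rounds. If $\bar x_j>0$ for some $j\in B'$, the inequality for $B'\setminus\{j\}$ gives $f>d'-1$. Otherwise $\bar x(B')=0$, and (11) together with $\alpha_i\ge d'/2$ gives $f\ge d'$. So $f>d'-1$ everywhere, and the next round gives (10). ∎

Strengthening can therefore raise the rank exponentially. Take $l=2$, $k=4$, an even $s\ge4$, and $k_1=k_2=s/2+3$, and let the corresponding edges define $P$. Then (1) has rank $\Theta(\ln s)$, whereas (9) has split rank at least $s/2-2$.

## 4. THE PROJECT ALLOCATION PROBLEM

The project allocation problem has a budget $b$ and an integer lower bound $r_0$ on the number of selected projects. Its linear relaxation is
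$$K_{PA}=\Big\{x\in[0,1]^n:\sum_i a_ix_i\le b,\ \sum_i x_i\ge r_0\Big\}.$$
The experiments of Hooker and Easton use hyperstars with a nonbarred hub and barred blades. In the original variables, their inequalities read
$$x(B)+d\,\bar x(L)\ge d.\tag{12}$$
These hyperstars can be large, but the two constraints above give a short derivation.

**Theorem 4.1.** Every hyperstar inequality (12) of a project allocation problem has split rank at most two relative to $K_{PA}$.

**Proof.** Consider the polytope
$$X=\Big\{x\in[0,1]^n:\bar x(L)=0,\ x(B)\le d-1,\ \sum_i x_i\ge r_0\Big\}.$$
It is empty or integral, because its two cardinality constraints are on nested sets. Each integer point of $X$ activates an edge of the hyperstar and selects at least $r_0$ projects, so it exceeds the budget. By convexity, every point of $X$ exceeds the budget.

By compactness, there is a $\beta\in(d-1,d]$ such that $x(B)\ge\beta$ at all points of $K_{PA}$ with $\bar x(L)=0$. Hence
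$$x(B)+d\,\bar x(L)\ge\beta$$
holds on both sides of the split $\bar x(L)\le0$ or $\bar x(L)\ge1$. A second round raises the right side to $d$. ∎

## 5. CONCLUSION AND FUTURE RESEARCH

For hyperstars with $k>l+1$, this paper has determined, within an additive $O(t)$, the number of rounds of split cuts needed to obtain a hyperstar inequality from its edges or smaller subhyperstars. Arbitrary splits save at most $O(t)$ rounds over averaging and rounding. Finding a large hyperstar directly can therefore replace many rounds of general-purpose cuts on these relaxations. The project allocation experiments do not test this advantage, since their inequalities have split rank at most two.

Two questions remain. The first is whether the split rank always equals the least $r$ with $D_r\ge d$ in Lemma 3.1. Theorem 3.7 confirms this for the edge relaxation when $s\le2t+1$. The second is how many rounds are needed when each cut may use several splits at once.
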